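\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite,hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\H}{\mathcal{H}}

\begin{document}

\title{A short direct proof of well-posedness for Volterra sweeping processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of existence, uniqueness and a priori bounds for the integro-differential sweeping process of Volterra type with uniformly prox-regular moving sets in a Hilbert space. No existence theorem for sweeping processes is assumed, and no fixed point theorem, change of time, truncation or compactness is used. A single inequality for the distance function shows that the catching-up approximations converge, identifies their limit, and gives uniqueness. It also yields continuous dependence on the data.
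\end{abstract}

\section{Introduction}
Let $\H$ be a real Hilbert space and $I=[T_0,T]$. Moreau's sweeping process \cite{Moreau} describes a point kept inside a moving set by a normal reaction. When the point is also driven by a force with memory, one arrives at the inclusion
\begin{equation}\label{SP}
\left\{
\begin{aligned}
\dot{x}(t)& \in -N_{C(t)+z(t)}(x(t))+f(t,x(t))+\int_{T_0}^t g(t,s,x(s))\,ds \quad \textrm{a.e. } t\in I,\\
x(T_0)&=x_0.
\end{aligned}
\right.
\end{equation}
Here the sets $C(t)$ are uniformly prox-regular and $z$ is an absolutely continuous translation. Integral forces of this kind appear in the work of Brenier, Gangbo, Savar\'e and Westdickenberg \cite{BGSW} on sticky particles. Colombo and Kozaily \cite{CK} treated kernels independent of $t$ by penalization, and Bouach, Haddad and Thibault \cite{BHT1,BHT2} treated general kernels by discretization. Vilches \cite[Theorem~4.1]{V} proved existence and uniqueness, with explicit bounds, by a fixed point method, which Godoy, Torres-Valdebenito and Vilches \cite{GTV} extended to history-dependent operators. For multivalued perturbations under compactness assumptions, see \cite{JNV1,JNV2}.

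The proofs in \cite{V,GTV} are the shortest we know, and they have two layers. The first, also used in \cite{BHT1}, is quoted from Edmond and Thibault \cite[Proposition~1]{ET1}: the prox-regular sweeping process with a given integrable force is uniquely solvable, with a bound on the reaction. The second layer changes time, truncates the force, applies a fixed point theorem, and removes the truncation by an enhanced Gronwall inequality.

We prove the theorem of \cite{V}, with the same bounds, in a single layer that replaces both. Apart from basic integration theory and the classical Gronwall inequality, the only quoted fact is that points close to a prox-regular set have nearest points in it. The idea is to replace the relation $\xi\in N_S(p)$ by
\begin{equation}\label{key}
\langle \xi,w\rangle\leq \Vert \xi\Vert\Big(d_S(p+w)+\frac{\Vert w\Vert^2}{2\rho}\Big)\quad \textrm{for all } w\in \H.
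\end{equation}
The vector $w$ is unconstrained, and $p$ and $S$ enter only through a distance, so moving them slightly costs only a small additive error. Taking for $w$ the difference of two trajectories gives both the Cauchy property and uniqueness. Keeping $w$ constant and integrating in time lets us pass to the limit by uniform convergence alone. The a priori bounds are built into the approximations, so nothing has to be truncated.

The ingredients have a history. The catching-up scheme is Moreau's \cite{Moreau}. Versions for prox-regular sets with an integrated force are in \cite{ET2,ANT}, and we freeze the state in the memory term as in \cite{BHT1}. Inequality \eqref{key}, near $S$ and with $2/\rho$ in place of $1/(2\rho)$, is a standard tool going back to Bounkhel and Thibault \cite{BT}. The use of the distance function in place of the constraint is the principle of Thibault's reduction method \cite{T}. Passing to the limit in an integrated inequality is classical for monotone operators \cite[Chapter~III]{Brezis}, and integral formulations of prox-regular sweeping processes, tested against admissible trajectories, are developed in \cite{KMR,GV}. Our contribution is to run the whole argument on \eqref{key}. This removes the second layer above, as well as the weak compactness and Mazur's lemma by which catching-up proofs such as \cite{ET2,ANT} identify the limit.

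Section \ref{prelim} fixes the notation, and Section \ref{ineq} proves \eqref{key}. Section \ref{main} contains the theorem and its proof. Section \ref{dependence}, which is not needed for that proof, derives continuous dependence.

\section{Mathematical Preliminaries}\label{prelim}
Throughout, $T_0<T$ are real numbers, $\mathbb{B}$ is the closed unit ball of $\H$, and $d_S$ is the distance function to a set $S$. Measurability is strong measurability and integrals are Bochner integrals; $\H$ need not be separable. An absolutely continuous map $I\to\H$ is differentiable a.e.\ and is the integral of its derivative. For a bounded map $u$ we write
$$
\Vert u\Vert_t:=\sup_{T_0\leq s\leq t}\Vert u(s)\Vert.
$$

For $p\in S$, the \emph{proximal normal cone} $N_S(p)$ consists of the vectors $\xi$ for which some $a\geq 0$ satisfies $\langle \xi,q-p\rangle\leq a\Vert q-p\Vert^2$ for all $q\in S$. It is empty for $p\notin S$. If $p$ is a nearest point to $y$ in $S$, expanding $\Vert y-p\Vert^2\leq\Vert y-q\Vert^2$ shows that $y-p\in N_S(p)$.

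\begin{definition}\label{def}
Given $\rho\in\,]0,+\infty]$, a nonempty closed set $S\subset\H$ is $\rho$-uniformly prox-regular when
$$
\langle \xi,q-p\rangle\leq \frac{\Vert \xi\Vert}{2\rho}\Vert q-p\Vert^2\quad\textrm{for all } p,q\in S \textrm{ and } \xi\in N_S(p),
$$
with the convention $1/\infty=0$.
\end{definition}

We use the following basic property of these sets (see \cite[Theorem~4.1]{PRT} or \cite{CT}).
\begin{proposition}\label{nearest}
If $S$ is $\rho$-uniformly prox-regular and $d_S(y)<\rho$, then $y$ has a nearest point in $S$.
\end{proposition}

\section{A distance inequality for proximal normals}\label{ineq}
Inequality \eqref{key} comes from the fact that $S$ avoids an open ball of radius $\rho$ touching it at $p$.

\begin{Lemma}\label{Lemma}
If $S$ is $\rho$-uniformly prox-regular and $\xi\in N_S(p)$, then \eqref{key} holds.
\end{Lemma}
\begin{proof}
We may assume $\Vert\xi\Vert=1$. We may also assume $\rho<+\infty$, since the remaining case follows by letting $\rho\to+\infty$. By Definition \ref{def}, $\Vert q-p-\rho\xi\Vert^2\geq\rho^2$ for all $q\in S$, so $d_S(p+\rho\xi)\geq\rho$. Hence
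\[
d_S(p+w)\geq \rho-\Vert w-\rho\xi\Vert\geq \rho-\frac{\rho^2+\Vert w-\rho\xi\Vert^2}{2\rho}=\langle\xi,w\rangle-\frac{\Vert w\Vert^2}{2\rho}.\qedhere
\]
\end{proof}

\section{Existence and uniqueness for the Volterra sweeping process}\label{main}

\paragraph{Assumptions on the data:} The hypotheses are those of \cite{V}. Put $D:=\{(t,s)\in I\times I\colon s\leq t\}$.
\begin{enumerate}
\item[$(\mathcal{H}_C)$] For some $\rho\in\,]0,+\infty]$, every $C(t)$ is nonempty, closed and $\rho$-uniformly prox-regular. For some absolutely continuous $v\colon I\to\mathbb{R}$,
$$C(t)\subset C(s)+|v(t)-v(s)|\mathbb{B}\quad\textrm{for all } s,t\in I.$$
\item[$(\mathcal{H}^f)$] The map $f\colon I\times\H\to\H$ is measurable in $t$. There are nonnegative $\beta\in L^1(I)$ and, for each $R>0$, $\kappa_R\in L^1(I)$ such that, for $t\in I$,
$$
\Vert f(t,x)\Vert\leq\beta(t)(1+\Vert x\Vert)\ \textrm{ on }\H,\qquad
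\Vert f(t,x)-f(t,y)\Vert\leq\kappa_R(t)\Vert x-y\Vert\ \textrm{ on }R\mathbb{B}.
$$
\item[$(\mathcal{H}^g)$] The map $g\colon I\times I\times\H\to\H$ is measurable in $(t,s)$. There are nonnegative $\sigma\in L^1(D)$ and, for each $R>0$, $\mu_R\in L^1(I)$ such that, for $(t,s)\in D$,
$$
\Vert g(t,s,x)\Vert\leq\sigma(t,s)(1+\Vert x\Vert)\ \textrm{ on }\H,\qquad
\Vert g(t,s,x)-g(t,s,y)\Vert\leq\mu_R(t)\Vert x-y\Vert\ \textrm{ on }R\mathbb{B}.
$$
\end{enumerate}

\begin{Theorem}\label{Existence}
Assume $(\mathcal{H}_C)$, $(\mathcal{H}^f)$ and $(\mathcal{H}^g)$. Let $z\colon I\to\H$ be absolutely continuous and $x_0\in C(T_0)+z(T_0)$. Then \eqref{SP} has exactly one absolutely continuous solution $x$, and
\begin{align*}
\Vert x(t)\Vert&\leq r(t):=\Vert x_0\Vert\exp\Big(\int_{T_0}^t\gamma\Big)+\int_{T_0}^t(\gamma(s)+\omega(s))\exp\Big(\int_s^t\gamma\Big)ds&&\textrm{for all }t\in I,\\
\Vert\dot x(t)\Vert&\leq\theta(t):=\gamma(t)(1+r(t))+\omega(t)&&\textrm{for a.e. }t\in I,
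\end{align*}
where $\gamma(t):=2\beta(t)+2\int_{T_0}^t\sigma(t,s)\,ds$ and $\omega(t):=|\dot v(t)|+\Vert\dot z(t)\Vert$.
\end{Theorem}

\begin{remark}
This is \cite[Theorem~4.1]{V}, with two misprints of the arXiv version corrected. The initial condition is printed there as $x_0\in C(T_0)$. This agrees with ours when $z(T_0)=0$, and ours is necessary for a solution to exist. Also, the integrand defining $r(t)$ is printed with $\Vert\dot z(t)\Vert$ in place of $\Vert\dot z(s)\Vert$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{Existence}]
The sets $K(t):=C(t)+z(t)$ are $\rho$-uniformly prox-regular, and $d(t,y):=d_{K(t)}(y)$ satisfies
\begin{equation}\label{dist}
|d(t,y)-d(s,y')|\leq\Vert y-y'\Vert+\int_s^t\omega\qquad(s\leq t).
\end{equation}
For a step function or a continuous function $u$, let
$$Fu(t):=f(t,u(t))+\int_{T_0}^tg(t,s,u(s))\,ds.$$
Then $Fu\in L^1(I;\H)$ by Fubini's theorem. (Measurability of the integrands is clear for step functions and passes to their uniform limits.) With $L_R(t):=\kappa_R(t)+(t-T_0)\mu_R(t)$, we have, for a.e.\ $t$,
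\begin{equation}\label{F}
\Vert Fu(t)\Vert\leq\tfrac12\gamma(t)(1+\Vert u\Vert_t),\qquad
\Vert Fu_1(t)-Fu_2(t)\Vert\leq L_R(t)\Vert u_1-u_2\Vert_t,
\end{equation}
the latter when $u_1,u_2$ take values in $R\mathbb{B}$. Finally, put $\nu:=\frac12\gamma(1+r)+\omega$, and note that
$$
r(t)=\Vert x_0\Vert+\int_{T_0}^t\theta\qquad\textrm{and}\qquad\theta+\omega=2\nu.
$$

Let $\varepsilon\geq0$ and let $m\geq 0$ be integrable. An \emph{$\varepsilon$-solution with weight $m$} is a pair $(u,\bar u)$, where $u$ is absolutely continuous, $u(T_0)=x_0$, and $\bar u$ is a step function or a continuous function, such that
\begin{equation}\label{A1}
\Vert u(t)-\bar u(t)\Vert\leq\varepsilon\quad\textrm{and}\quad d(t,u(t))\leq\varepsilon\quad\textrm{for all }t\in I,
\end{equation}
and, for a.e.\ $t\in I$,
\begin{equation}\label{A2}
\langle F\bar u(t)-\dot u(t),w\rangle\leq m(t)\Big(d(t,u(t)+w)+\frac{\Vert w\Vert^2}{2\rho}+\varepsilon\Big)\quad\textrm{for all }w\in\H.
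\end{equation}

\medskip
\noindent\textbf{Claim 1:} For $0<\varepsilon<\rho$, there is an $\varepsilon$-solution with weight $\nu$ such that $\Vert\dot u\Vert\leq\theta$ a.e.\ and $\Vert u\Vert_T,\Vert\bar u\Vert_T\leq r(T)$.

\noindent\emph{Proof of Claim 1:} Choose $T_0=t_0<\dots<t_N=T$ with $\int_{I_k}2\nu\leq\varepsilon$ on each $I_k:=[t_k,t_{k+1}[$. Start from $u(T_0)=x_0$. Suppose that $u$ is defined on $[T_0,t_k]$, with $\Vert\dot u\Vert\leq\theta$ and $u(t_k)\in K(t_k)$. Set $\bar u:=u(t_j)$ on $I_j$ for $j\leq k$. Since $\Vert u(t_j)\Vert\leq r(t_j)$ and $r$ is nondecreasing, \eqref{F} gives $\Vert F\bar u\Vert\leq\nu-\omega$ a.e.\ on $I_k$. By \eqref{dist},
$$
y:=u(t_k)+\int_{I_k}F\bar u\qquad\textrm{satisfies}\qquad d(t_{k+1},y)\leq\int_{I_k}\nu<\rho.
$$
By Proposition \ref{nearest}, $y$ has a nearest point $p$ in $K(t_{k+1})$, and we can write $y-p=\big(\int_{I_k}\nu\big)\zeta$ with $\zeta\in N_{K(t_{k+1})}(p)\cap\mathbb{B}$. Extend $u$ to $[t_k,t_{k+1}]$ by integrating
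$$
\dot u(t):=F\bar u(t)-\nu(t)\zeta.
$$
Then $u(t_{k+1})=p\in K(t_{k+1})$ and $\Vert\dot u\Vert\leq2\nu-\omega=\theta$, so the construction continues up to $T$, where we set $\bar u(T):=u(T)$.

For $t\in I_k$, we have $\Vert u(t)-\bar u(t)\Vert\leq\int_{I_k}\theta\leq\varepsilon$ and, by \eqref{dist},
$$
|d(t,u(t)+w)-d(t_{k+1},p+w)|\leq\int_{I_k}(\theta+\omega)\leq\varepsilon\quad\textrm{for all }w\in\H.
$$
With $w=0$, this gives \eqref{A1}. Together with Lemma \ref{Lemma} for $\xi=\nu(t)\zeta\in N_{K(t_{k+1})}(p)$, it gives \eqref{A2}.

\medskip
\noindent\textbf{Claim 2:} For $i=1,2$, let $(u_i,\bar u_i)$ be an $\varepsilon_i$-solution with weight $m$, all four functions taking values in $R\mathbb{B}$. Then $\Vert u_1-u_2\Vert_T^2\leq c\,(\varepsilon_1+\varepsilon_2)$, where $c$ depends only on $m$, $R$, $L_R$ and $\rho$.

\noindent\emph{Proof of Claim 2:} Put $e:=u_1-u_2$ and $\varepsilon:=\varepsilon_1+\varepsilon_2$. Take $w=-e(t)$ in \eqref{A2} for $u_1$, take $w=e(t)$ in \eqref{A2} for $u_2$, and add. The two distances that appear are $d(t,u_2(t))\leq\varepsilon_2$ and $d(t,u_1(t))\leq\varepsilon_1$. Thus, for a.e.\ $t$,
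\begin{align*}
\langle\dot e(t),e(t)\rangle&\leq\langle F\bar u_1(t)-F\bar u_2(t),e(t)\rangle+m(t)\Big(\frac{\Vert e(t)\Vert^2}{\rho}+2\varepsilon\Big)\\
&\leq\Big(L_R(t)+\frac{m(t)}{\rho}\Big)\Vert e\Vert_t^2+2\varepsilon\big(RL_R(t)+m(t)\big),
\end{align*}
where we used \eqref{F}, $\Vert\bar u_1-\bar u_2\Vert_t\leq\Vert e\Vert_t+\varepsilon$ and $\Vert e(t)\Vert\leq2R$. The right-hand side is nonnegative and $e(T_0)=0$, so integration gives
$$
\Vert e\Vert_t^2\leq4\varepsilon\int_I(RL_R+m)+2\int_{T_0}^t\Big(L_R(s)+\frac{m(s)}{\rho}\Big)\Vert e\Vert_s^2\,ds.
$$
The classical Gronwall inequality, applied to the continuous function $t\mapsto\Vert e\Vert_t^2$, proves the claim.

\medskip
\noindent\textbf{Claim 3:} Problem \eqref{SP} has a solution satisfying the stated bounds.

\noindent\emph{Proof of Claim 3:} Take $\varepsilon_n\downarrow0$ and the pairs $(u_n,\bar u_n)$ of Claim 1. By Claim 2, $u_n$ converges uniformly to some $x$ with $x(T_0)=x_0$. By \eqref{A1}, $x(t)\in K(t)$ for all $t$ and $\bar u_n\to x$ uniformly, so $F\bar u_n\to Fx$ in $L^1$ by \eqref{F}. The inequality $\Vert u_n(t)-u_n(s)\Vert\leq\int_s^t\theta$ passes to $x$. Hence $x$ is absolutely continuous, $\Vert\dot x\Vert\leq\theta$ a.e., and $\Vert x(t)\Vert\leq r(t)$.

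Fix $w\in\H$, integrate \eqref{A2} over $[s,t]$, and let $n\to\infty$. Since $\int_s^t\dot u_n=u_n(t)-u_n(s)\to\int_s^t\dot x$, we obtain
$$
\Big\langle\int_s^t(Fx-\dot x),w\Big\rangle\leq\int_s^t\nu(\tau)\Big(d(\tau,x(\tau)+w)+\frac{\Vert w\Vert^2}{2\rho}\Big)d\tau.
$$
Almost every $s<T$ is a Lebesgue point of both $Fx-\dot x$ and $\nu$, a condition that does not involve $w$. For such $s$, divide by $t-s$ and let $t\downarrow s$. The bracket on the right is continuous in $\tau$ by \eqref{dist}, so
\begin{equation}\label{limit}
\langle Fx(s)-\dot x(s),w\rangle\leq\nu(s)\Big(d(s,x(s)+w)+\frac{\Vert w\Vert^2}{2\rho}\Big)\quad\textrm{for all }w\in\H.
\end{equation}
For $w=q-x(s)$ with $q\in K(s)$, the distance vanishes. By the definition of a proximal normal, $Fx(s)-\dot x(s)\in N_{K(s)}(x(s))$, which is \eqref{SP}.

\medskip
\noindent\textbf{Claim 4:} The solution is unique.

\noindent\emph{Proof of Claim 4:} Let $x_1,x_2$ be absolutely continuous solutions. They are bounded, and $d(t,x_i(t))$ vanishes a.e., hence everywhere by \eqref{dist}. By Lemma \ref{Lemma}, each $(x_i,x_i)$ is a $0$-solution with the integrable weight $m:=\Vert Fx_1-\dot x_1\Vert+\Vert Fx_2-\dot x_2\Vert$. Claim 2 gives $x_1=x_2$.
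\end{proof}

\section{Continuous dependence of solutions}\label{dependence}
The computation of Claim 2 also compares solutions with different data. For $i=1,2$, let $(x_0^i,z_i,f_i,g_i)$ satisfy the hypotheses of Theorem \ref{Existence} with the same $C$. Denote by $x_i$ and $F_i$ the corresponding solutions and operators. Taking maxima, we may use the same $\beta,\sigma,\kappa_R,\mu_R$ for both problems. Define $r$ and $\nu$ with $\max_i\Vert x_0^i\Vert$ and $\max_i\Vert\dot z_i\Vert$ in place of $\Vert x_0\Vert$ and $\Vert\dot z\Vert$. Fix a positive $R\geq r(T)$, and set
$$
\lambda:=L_R+\frac{\nu}{\rho},\qquad b(t):=4\nu(t)\Vert z_1(t)-z_2(t)\Vert,\qquad\Delta(t):=\Vert F_1x_2(t)-F_2x_2(t)\Vert.
$$
Note that $\Delta$ is controlled by the data. If $\Vert(f_1-f_2)(t,\cdot)\Vert\leq\delta_f(t)$ and $\Vert(g_1-g_2)(t,s,\cdot)\Vert\leq\delta_g(t,s)$ on $R\mathbb{B}$, with $\delta_f,\delta_g$ integrable, then $\Delta(t)\leq\delta_f(t)+\int_{T_0}^t\delta_g(t,s)\,ds$ a.e.

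\begin{Theorem}\label{Dependence}
For all $t\in I$,
$$
\Vert x_1(t)-x_2(t)\Vert^2\leq\Vert x_0^1-x_0^2\Vert^2\exp\Big(\int_{T_0}^t(2\lambda+\Delta)\Big)+\int_{T_0}^t(b(s)+\Delta(s))\exp\Big(\int_s^t(2\lambda+\Delta)\Big)ds.
$$
If $z_1=z_2$, then also
$$
\Vert x_1(t)-x_2(t)\Vert\leq\Vert x_0^1-x_0^2\Vert\exp\Big(\int_{T_0}^t\lambda\Big)+\int_{T_0}^t\Delta(s)\exp\Big(\int_s^t\lambda\Big)ds.
$$
\end{Theorem}
\begin{proof}
Put $e:=x_1-x_2$. Add \eqref{limit} for $x_1$ with $w=-e(t)$ to \eqref{limit} for $x_2$ with $w=e(t)$. Both distances are at most $\Vert z_1(t)-z_2(t)\Vert$, so \eqref{F} gives
$$
\frac{d}{dt}\Vert e(t)\Vert^2\leq2\lambda(t)\Vert e\Vert_t^2+2\Delta(t)\Vert e\Vert_t+b(t)\quad\textrm{a.e.}
$$
Following the majorization used in \cite[Section~3]{V}, let $\psi$ be the primitive of the right-hand side with $\psi(T_0)=\Vert e(T_0)\Vert^2+\eta$, where $\eta>0$. Then $\Vert e\Vert_t^2\leq\psi(t)$, so $\dot\psi\leq2\lambda\psi+2\Delta\sqrt\psi+b$. This implies $\dot\psi\leq(2\lambda+\Delta)\psi+b+\Delta$ and, if $b=0$, $\frac{d}{dt}\sqrt\psi\leq\lambda\sqrt\psi+\Delta$. Integrate these linear inequalities and let $\eta\downarrow0$.
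\end{proof}

These are the two estimates of \cite[Section~5]{V}, with smaller numerical factors. The memory enters through $(t-T_0)\mu_R(t)$, which is the modulus that $(\mathcal{H}^g)$ provides, where \cite{V} writes $\int_{T_0}^t\mu_R$.

\section{Concluding remarks}
The functions $f$ and $g$ enter the proof of Theorem \ref{Existence} only through \eqref{F}. The theorem therefore holds for any operator $F$ that maps step functions and continuous functions into $L^1(I;\H)$ and satisfies these two estimates with integrable $\gamma$ and $L_R$. The proof also gives an error bound. By \eqref{limit}, the pair $(x,x)$ is a $0$-solution with weight $\nu$, so Claim 2 shows that the approximation of Claim 1 satisfies $\Vert u-x\Vert_T\leq\sqrt{c\,\varepsilon}$.

The argument depends on the quadratic remainder in \eqref{key} and on the moving set being independent of the state. It does not address subsmooth or state-dependent moving sets.

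\end{document}
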